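# LIKELIHOOD CROSS-VALIDATION AND GIBBS' INEQUALITY FOR SIGNED KERNELS

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject Classification: Primary 62G07, secondary 62G20, 94A17

Key Words and Phrases: Kernel density estimation, likelihood cross-validation, higher-order kernel, uniform consistency, twicing.

## ABSTRACT

Likelihood cross-validation is studied when the kernel may be negative and the density may vanish. Kernels are even, Lipschitz and compactly supported, and densities are Hölder continuous with a moment of some positive order. For every higher-order kernel, the method is inconsistent at some smooth, compactly supported density. The cause is a failure of Gibbs' inequality, measured by a constant $\Gamma(K)$. When the leave-one-out estimates are truncated below at $1/n$, the estimator is strongly uniformly consistent for all densities in the class if $\Gamma(K)<1$, and is not if $\Gamma(K)>1$. The kernels with $\Gamma(K)<\infty$ are characterized. The critical fraction of twicing, below which every nonnegative kernel remains safe, is determined; it lies between 0.51 and 0.52. Adding a penalty for negative mass to the truncated criterion restores consistency for every kernel.

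## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on the line. For a kernel $K$ and a bandwidth $h>0$, write $K_h(x)=h^{-1}K(x/h)$ and

$$(1.1)\qquad \hat f(x,h)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat f_j(x,h)=\frac1{n-1}\sum_{i\ne j}K_h(x-X_i).$$

Superscripts $+$ and $-$ will denote positive and negative parts. Marron (1983, 1985) chooses $h$ to maximize

$$(1.2)\qquad \hat L(h)=\prod_{j:\,X_j\in[a,b]}\hat f_j^+(X_j,h)\cdot\exp\Big\{-n\int_a^b\hat f(x,h)\,dx\Big\}.$$

When $[a,b]$ is the whole line, this is the likelihood cross-validation of Habbema, Hermans and van den Broek (1974).

Consistency has been studied under two kinds of hypothesis. Chow, Geman and Wu (1983) allow a bounded, compactly supported $f$ to vanish, but take $K\ge0$. Marron (1983) allows $K$ to be negative, as it must be if it is of higher order, but takes $f$ bounded away from zero on $[a,b]$. The question of this paper is: for which kernels can both restrictions be dropped?

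One difficulty is plain. A single negative leave-one-out estimate makes (1.2) vanish. This is easily met by truncating the estimates from below, and a device of that kind is used by Dassanayake, Volobouev and Trindade (2015).

A second difficulty survives truncation. Likelihood cross-validation rests on Gibbs' inequality,

$$(1.3)\qquad \int f\log (K_h*f)^+\le\int f\log f .$$

A signed kernel can put negative mass where $f=0$, and no observation will ever fall there. It may then have more than unit mass to spend where $f>0$, so that a blurred version of $f$ can be more likely than $f$ itself.

It is shown here that this happens for every higher-order kernel of the class described in Section 2. On the other hand, (1.3) does not force $K\ge0$. If $J$ is any nonnegative kernel, then $\frac32J-\frac12J*J$ satisfies (1.3) for all $f$, although it has only half the second moment of $J$.

The known failures of likelihood cross-validation are of a different nature. They occur for nonnegative kernels and come from isolated observations in the tails; see Schuster and Gregory (1981), Hall (1987), and Broniatowski, Deheuvels and Devroye (1989). Ways of removing the negative part of an estimate are studied by Hall and Murison (1993) and by Glad, Hjort and Ushakov (2003). The validity of (1.3) for signed kernels does not seem to have been considered.

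## 2. ASSUMPTIONS AND THEOREMS

Throughout, a *kernel* is a function $K$ such that:

(K.1) $K$ is even and $\int K=1$;

(K.2) $K$ is Lipschitz and has compact support.

Put $\mu_r=\int u^rK(u)\,du$ and $\varphi_K(t)=\int K(u)\cos(tu)\,du$. The kernel is of *higher order* if $\mu_2=0$. Let $\mathcal F$ be the class of densities such that:

(f.1) $f$ is Hölder continuous on $\mathbb R$, with some exponent $\gamma\in(0,1]$;

(f.2) $\int|x|^\beta f(x)\,dx<\infty$ for some $\beta>0$.

No lower bound on $f$ is assumed.

For $s,t\ge0$ let $\Delta(s,t)=s\log(s/t)-s+t$, with $\Delta(0,t)=t$ and with $\Delta(s,0)=\infty$ for $s>0$. The inequality $\log x\le x-1$ gives

$$(2.1)\qquad \Delta(s,t)\ge(\sqrt s-\sqrt t)^2,\qquad\text{and}\qquad \Delta(s,t)\le (s-t)^2/t\quad(t>0).$$

For nonnegative integrable $f$, with $g=K*f$, define

$$N(f)=\int g^-,\qquad D(f)=\int\Delta(f,g^+),\qquad \Phi(f)=\int_{\{f>0\}} f\log(g^+/f).$$

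Since $\int g=\int f$,

$$(2.2)\qquad \Phi(f)=N(f)-D(f).$$

No density satisfies $K*f=f$, because the zeros of the analytic function $1-\varphi_K$ are isolated. As $g^+=f$ would force $g=f$, every density has $D(f)>0$. The *Gibbs constant* of $K$ is

$$\Gamma(K)=\sup_{f\in\mathcal F}\frac{N(f)}{D(f)}.$$

A change of variable shows that $\Gamma(K_h)=\Gamma(K)$. Thus (1.3) holds throughout $\mathcal F$ if and only if $\Gamma(K)\le1$. Nonnegative kernels have $\Gamma(K)=0$.

Now put $\hat f_j^*=\max(\hat f_j,1/n)$, and for $0\le\theta\le1$ let

$$(2.3)\qquad \hat L_\theta(h)=\prod_{j=1}^n\hat f_j^*(X_j,h)\cdot\exp\Big\{-n(1-\theta)\int\hat f^-(x,h)\,dx\Big\}.$$

Apart from a constant factor, $\hat L_1$ is the truncated form of (1.2) on the whole line. The criterion $\hat L_0$ results when $\hat f$ is also replaced by $\hat f^+$ in the exponent of (1.2).

A sequence of bandwidths $\hat h=\hat h(n)$ will be said to *fail at $f$* if, almost surely,

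$$\liminf_n\hat h>0\qquad\text{and}\qquad\liminf_n\|\hat f(\cdot,\hat h)-f\|_p>0\quad\text{for }p=1,\infty .$$

**Theorem 1.** Let $K$ be a kernel, let $0\le\theta\le1$, and let $\hat h$ maximize $\hat L_\theta$ over all $h>0$.

(i) If $\theta=0$, or if $\theta\,\Gamma(K)<1$, then for every $f\in\mathcal F$,

$$\hat h\to0\qquad\text{and}\qquad\sup_{x\in\mathbb R}|\hat f(x,\hat h)-f(x)|\to0\qquad\text{a.s.}$$

(ii) If $\theta>0$ and $\theta\,\Gamma(K)>1$, then $\hat h$ fails at some $f\in\mathcal F$.

The proof shows that, almost surely, maximizers exist for large $n$. The boundary case $\theta\,\Gamma(K)=1$ is not settled here.

The next theorem concerns the unmodified criterion (1.2).

**Theorem 2.** Let $K$ be a kernel with $\mu_2\le0$, let $-\infty\le a<b\le\infty$, and let $\hat h$ maximize $\hat L$ over all $h>0$.

(i) There is an infinitely differentiable density, with compact support in $(a,b)$, at which $\hat h$ fails.

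(ii) Suppose that $\mu_2=0$ and that, for some $u_0>0$, $K\ge0$ on $[0,u_0]$ and $K\le0$ on $[u_0,\infty)$. If $[-1,1]\subset(a,b)$, then $\hat h$ fails at the density $\frac{15}{16}(1-x^2)^2$, $|x|\le1$.

Part (ii) covers the usual fourth-order polynomial kernels, and its density is a rescaled Beta(3,3).

By Theorem 1, some $\theta>0$ gives consistency throughout $\mathcal F$ exactly when $\Gamma(K)$ is finite. These kernels can be identified.

**Theorem 3.** For a kernel $K$ the following are equivalent.

(a) $\Gamma(K)<\infty$.

(b) There is a constant $C$ such that, for every density $f$,

$$\int(K*f)^-\le C\int\Big(\sqrt f-\sqrt{(K*f)^+}\Big)^2 .$$

(c) $\mu_2>0$, and $\varphi_K(t)<1$ for all $t\ne0$.

When they hold, $\mu_2\|K\|_2^4\ge c\,(1+\Gamma(K))^{-3}$, where $c>0$ is an absolute constant.

For smooth densities, the smallest asymptotic mean integrated square error attainable with a second-order kernel is proportional to $(\mu_2\|K\|_2^4)^{2/5}n^{-4/5}$. Signed kernels can make the coefficient arbitrarily small (see Mynbaev et al., 2014). By Theorem 3, kernels that obey Gibbs' inequality can gain at most a fixed factor.

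The last theorem shows that some gain is possible. For a nonnegative kernel $J$ and $0\le\epsilon\le1$, let

$$J^{(\epsilon)}=(1+\epsilon)J-\epsilon\,J*J .$$

This kernel takes negative values when $\epsilon>0$, and its second moment is $1-\epsilon$ times that of $J$. The case $\epsilon=1$ is twicing (Stuetzle and Mittal, 1979). Consider the recursion

$$(2.4)\qquad y_{k+1}=1-\exp\{-(1+\epsilon)y_k+\epsilon y_{k-1}\},\qquad k\ge0 .$$

Call $\epsilon$ *admissible* if the solution with $y_{-1}=y_0=1$ is never negative.

**Theorem 4.** The admissible $\epsilon\in[0,1]$ form an interval $[0,\epsilon^*]$, with $0.51<\epsilon^*<0.52$. If $\epsilon<\epsilon^*$, then $\sup_J\Gamma(J^{(\epsilon)})<1$, the supremum being over all nonnegative kernels. If $\epsilon>\epsilon^*$, then $\Gamma(J^{(\epsilon)})>1$ for some nonnegative kernel $J$.

For example, the kernel $J$ of Epanechnikov (1969) minimizes $\mu_2\|K\|_2^4$ among nonnegative kernels, with the value $0.072$. For $J^{(1/2)}$ the value is below $0.052$, and Theorem 1(i) applies with $\theta=1$.

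Rescaling $K$ affects none of the theorems. Except in Lemma 3.1 and Section 6, $K$ is therefore taken to vanish outside $[-1,1]$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. PROOF OF THEOREM 1

The treatment of bandwidths bounded away from zero follows Chow, Geman and Wu (1983) and Marron (1983). Small bandwidths need a different argument, since (2.3) never vanishes.

Fix $f\in\mathcal F$. Statements about the sample are understood to hold almost surely, and "eventually" means for all large $n$. Put $f_h=K_h*f$, $b_n=n^{-1}\log^2n$, and

$$\ell_n(h)=\frac1n\log\frac{\hat L_\theta(h)}{\prod_jf(X_j)},\qquad G(h)=\int f\log\frac{f_h^+}{f}-(1-\theta)\int f_h^- .$$

By (2.2), $G(h)=\theta N(f)-D(f)$, computed with the kernel $K_h$.

By (f.1), $f$ is bounded and $\|f_h-f\|_\infty\le Ch^\gamma$. By (f.2) and Hölder's inequality, there is a $\sigma\in(0,1)$ with

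$$(3.1)\qquad Ef(X_1)^{-\sigma}=\int f^{1-\sigma}<\infty .$$

Theorem 1 of Einmahl and Mason (2005) applies to bounded densities and to the present kernels. It states that

$$\sqrt{nh}\,\|\hat f(\cdot,h)-f_h\|_\infty\Big/\sqrt{\max(\log(1/h),\log\log n)}$$

stays bounded as $n\to\infty$, uniformly over $n^{-1}\log n\le h\le1$. For $h\ge1$, integration by parts bounds $\|\hat f(\cdot,h)-f_h\|_\infty$ by $C/h$ times the Kolmogorov distance, which is $O(\sqrt{\log n/n})$. Also $|\hat f_j-\hat f|\le C/(nh)$. Hence eventually, for all $h\ge b_n$,

$$(3.2)\qquad \|\hat f(\cdot,h)-f_h\|_\infty+\max_j\|\hat f_j(\cdot,h)-f_h\|_\infty\le C\sqrt{\frac{\log n}{nh}} .$$

The strong law holds uniformly over any family of functions with a common bound and a common Lipschitz constant. Applied to $\{K_h*\psi:|\psi|\le1,\ h\ge\eta\}$, it gives

$$(3.3)\qquad \sup_{h\ge\eta}\|\hat f(\cdot,h)-f_h\|_1\to0\qquad\text{for each }\eta>0 .$$

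The theorem rests on five lemmas.

**Lemma 1.1.** For some $\kappa>0$, eventually $\ell_n(n^{-1/2})\ge-n^{-\kappa}$.

**Lemma 1.2.** Eventually $\sup_{h\le b_n}\ell_n(h)\le-c/\log^2n$.

**Lemma 1.3.** $\lim_{\eta\to0}\limsup_n\sup_{h\le\eta}\ell_n(h)\le0$.

**Lemma 1.4.** Let $\eta>0$. If $G(h)<0$ for all $h\ge\eta$, then $\limsup_n\sup_{h\ge\eta}\ell_n(h)<0$. Also, $\liminf_n\ell_n(h)\ge G(h)$ for each fixed $h$.

**Lemma 1.5.** For $\eta>0$ and $p=1,\infty$, $\ \liminf_n\inf_{h\ge\eta}\|\hat f(\cdot,h)-f\|_p>0$.

The function $\ell_n$ is continuous, and $\ell_n(h)\le-\log n+O(1)$ for $h\ge n\|K\|_\infty$. So by Lemmas 1.1 and 1.2 its maximum is eventually attained.

In case (i), $G(h)<0$ for all $h$. By Lemmas 1.1, 1.2 and 1.4, the bandwidth $n^{-1/2}$ is eventually preferred to every $h\le b_n$ and, for each $\eta>0$, to every $h\ge\eta$. Thus $b_n<\hat h\to0$, and (3.2) gives uniform consistency.

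In case (ii), choose $f\in\mathcal F$ with $G(1)>0$. Lemmas 1.3 and 1.4 give $\liminf\hat h>0$, and Lemma 1.5 completes the proof.

### Proof of Lemma 1.1

Let $h=n^{-1/2}$ and $\delta=n^{-\gamma/5}$. By (3.2), $\hat f$ and all the $\hat f_j$ are eventually within $\delta$ of $f$.

The term $\log\{\hat f_j^*(X_j,h)/f(X_j)\}$ is at least $-2\delta/f(X_j)$ if $f(X_j)\ge2\delta$, and at least $-\log n$ otherwise. In both cases it is at least $-(2\delta/f(X_j))^\sigma\log n$. By (3.1), the average of these terms is eventually at least $-C\delta^\sigma\log n$.

Splitting the line at $\pm(T+1)$ gives

$$\int\hat f^-\le2\delta(T+1)+\|K\|_1T^{-\beta}\,n^{-1}\sum_j|X_j|^\beta .$$

The choice $T=\delta^{-1/2}$ proves the lemma.

### Proof of Lemma 1.2

Let $S(h)=n^{-1}\sum_j\log\hat f_j^*(X_j,h)$. By (3.1), $\log f(X_1)$ has finite variance. Hence, uniformly in $h$,

$$\ell_n(h)\le S(h)-\int f\log f+O(n^{-1/4}).$$

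The probability that two observations lie within $n^{-4}$ of each other is $O(n^{-2})$. So eventually $S(h)=-\log n$ for all $h<n^{-4}$. It remains to treat $n^{-4}\le h\le b_n$. On this range the summands of $S$ are bounded in absolute value by $C\log n$, and $S$ has Lipschitz constant at most $Cn^9$.

*Concentration.* Call $j$ crowded if more than $\log^3n$ other observations lie within $b_n$ of $X_j$. By a binomial tail bound, some $j$ is crowded with probability $O(n^{-2})$. Let $\tilde S$ be $S$ with the crowded summands omitted.

Moving one observation changes at most $C\log^3n$ summands of $\tilde S$, because an interval of length $b_n$ contains at most $\log^3n+1$ uncrowded observations. It therefore changes $\tilde S$ by at most $Cn^{-1}\log^4n$. The bounded differences inequality (McDiarmid, 1989) gives

$$P[\,|\tilde S(h)-E\tilde S(h)|>n^{-1/4}]\le2\exp(-cn^{1/2}/\log^8n).$$

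Also $|ES-E\tilde S|\le Cn^{-2}\log n$. A grid of mesh $n^{-10}$ and the Borel–Cantelli lemma now show that $S(h)-ES(h)=O(n^{-1/4})$, uniformly on the range.

*The mean.* Write

$$ES(h)-\int f\log f=\int f(x)e(x)\,dx,\qquad e(x)=E\log\frac{\hat f_1^*(x,h)}{f(x)} .$$

On $A=\{0<f<n^{-\gamma/4}\}$ one has $e\le C\log(1/f)\le Cn^{-\gamma\sigma/8}f^{-\sigma}$. Thus $\int_Afe\le Cn^{-\gamma\sigma/8}$, while $\int_Af\to0$. It is therefore enough to show that $e(x)\le-c/\log^2n$ when $f(x)\ge n^{-\gamma/4}$ and $n$ is large.

For such $x$, (f.1) gives $f(y)/f(x)=1+O(n^{-\gamma/2})$ for $|y-x|\le h$. Put

$$Y=\frac{\hat f_1(x,h)}{f_h(x)},\qquad t=\frac1{nf_h(x)},\qquad\lambda=nhf(x).$$

Then $EY=1$, $E|Y|\le C$, $0<t\le n^{-1/2}$ and $\lambda\le C\log^2n$. Moreover,

$$e(x)=E\log\max(Y,t)+O(n^{-\gamma/2}).$$

If $\lambda\le1$, then $P[Y=0]\ge(1-3/n)^n\ge c$, so $E\log\max(Y,t)\le C-c\log n$.

If $\lambda>1$, let $Z=Y-1$. The moment formulas for an average of independent variables give $c/\lambda\le EZ^2\le C/\lambda$ and $EZ^4\le C/\lambda^2$. By the Paley–Zygmund inequality, $E\min(Z^2,1)\ge c/\lambda$. Next,

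$$\log\max(Y,t)\le Z-\tfrac14\min(Z^2,1)+Z^2/\log n .$$

For $Y\ge t$ this holds even without the last term. For $Y<t$ it follows from $Z+Z^2/\log n\ge-\frac14\log n$ and $\log t\le-\frac12\log n$. Taking expectations,

$$E\log\max(Y,t)\le-\frac c\lambda+\frac C{\lambda\log n}.$$

For large $n$ this is at most a negative constant times $\log^{-2}n$, as required.

### Proof of Lemma 1.3

Lemma 1.2 covers $h\le b_n$. By (3.2), eventually $\hat f_j^*\le f+C\eta^\gamma$ for all $j$ and all $h\in[b_n,\eta]$. Since $\log(1+x)\le x^\sigma/\sigma$ for $x\ge0$,

$$\ell_n(h)\le C\eta^{\gamma\sigma}\,n^{-1}\sum_jf(X_j)^{-\sigma}$$

for these $h$. The lemma follows from (3.1).

### Proof of Lemma 1.4

For $\alpha>0$ define $G_\alpha$ like $G$, with $\max(f_h,\alpha)$ in place of $f_h^+$. The functions $\log\max(f_h,\alpha)$, $h\ge\eta$, have a common bound and a common Lipschitz constant. With (3.2) and (3.3), this gives

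$$\limsup_n\sup_{h\ge\eta}\ell_n(h)\le\sup_{h\ge\eta}G_\alpha(h).$$

Since $\|f_h\|_\infty\le C/h$, there is an $H$ such that $G_\alpha(h)\le-1$ for $h\ge H$ and small $\alpha$. On $[\eta,H]$ the $G_\alpha$ are continuous and decrease to $G<0$ as $\alpha\downarrow0$. By compactness, their maximum there is negative for small $\alpha$. This proves the first assertion.

For the second, assume $G(h)>-\infty$, so that $\log f_h(X_1)$ is integrable. If $f_h(X_j)\ge n^{-1/3}$, then (3.2) gives $\log\hat f_j^*(X_j,h)\ge\log f_h(X_j)-o(1)$, uniformly in $j$. Otherwise $\log\hat f_j^*(X_j,h)\ge-\log n\ge3\log f_h(X_j)$. By the strong law and integrability,

$$n^{-1}\sum_j|\log f_h(X_j)|\,1\{f_h(X_j)<n^{-1/3}\}\to0 .$$

The strong law and (3.3) now give the assertion.

### Proof of Lemma 1.5

The function $h\mapsto\|f_h-f\|_p$ is continuous and positive. Its lower limit at infinity is at least $\|f\|_p$, because $f_h\to0$ uniformly. So it is bounded away from zero on $[\eta,\infty)$, and (3.2) and (3.3) apply.

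## 4. PROOF OF THEOREM 2

Call a bounded function $f\ge0$ *deceptive* for $K$ if $\Phi(f)>0$ and $f$ vanishes outside a bounded open set $U$ with $\inf_UK*f>0$.

**Lemma 2.1.** If some function is deceptive for $K$, then so is some infinitely differentiable density.

**Lemma 2.2.** If $\mu_2\le0$, then some function is deceptive for $K$.

**Lemma 2.3.** Under the assumptions of part (ii), the density named there is deceptive for $K_h$ for all small $h$.

Given the lemmas, in either part there are $f\in\mathcal F$ of the required kind and $h_0>0$ such that $f$ is deceptive for $K_{h_0}$ and the $h_0$-neighborhood of its support lies in $[a,b]$. In part (i) this is arranged by translating and shrinking the density of Lemma 2.1.

For $h\le h_0$ the integral in (1.2) equals 1, so $e^n\hat L(h)\le\hat L_1(h)$. By (3.2), equality eventually holds at $h=h_0$. With $\theta=1$ one has $G(h_0)>0$, so Lemmas 1.3 and 1.4 give $\liminf\hat h>0$. Lemma 1.5 completes the proof.

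### Proof of Lemma 2.1

Approximate $f$, almost everywhere and in $L^1$, by uniformly bounded, nonnegative, smooth functions $f_k$ with compact support in $U$. Then $K*f_k\to K*f$ uniformly, so $\Phi(f_k)\to\Phi(f)$ by bounded convergence. Thus $f_k$ is deceptive for large $k$. Since $\Phi$ is homogeneous, $f_k$ may be normalized.

### Proof of Lemma 2.2

For large $L$ put $w(x)=1-x^2/L^2$. The operator $Tv=\sqrt w\;K*(\sqrt w\,v)$ on $L^2[-L,L]$ is compact and self-adjoint. So $\langle v,Tv\rangle$ attains a maximum $\lambda$ on the weakly compact set $\{v\ge0,\ \|v\|_2\le1\}$. The normalized indicator of $[-\sqrt L,\sqrt L]$ shows that $\lambda\ge\frac12$ for large $L$.

At a maximizer $v$, the first variation gives $Tv\le\lambda v$, with equality where $v>0$. That is, $\lambda v=(Tv)^+$. Let $f=\sqrt w\,v$ on $[-L,L]$ and $f=0$ elsewhere. With $g=K*f$,

$$(4.1)\qquad \lambda f=w^+g^+ .$$

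In particular $f$ may be taken to be continuous.

Let $B=\{L-1\le|x|\le L\}$. Since $K*w=w-\mu_2/L^2\ge w$, and $w^-\le3/L$ on the support of $g$,

$$\int wf\le\int wg\le\int w^+g^++\int w^-g^-\le\lambda\int f+\frac{3\|K\|_1}L\int_Bf .$$

By (4.1), it follows that

$$\Phi(f)=\int f\log\frac\lambda w=\int f\,\Delta\Big(1,\frac w\lambda\Big)+\int f\Big(1-\frac w\lambda\Big)\ge\int f\,\Delta\Big(1,\frac w\lambda\Big)-\frac{6\|K\|_1}L\int_Bf .$$

On $B$ one has $w/\lambda\le4/L$, so $\Delta(1,w/\lambda)\ge1$ there for large $L$. Hence $\Phi(f)\ge\frac12\int f\,\Delta(1,w/\lambda)>0$ for large $L$.

Finally, let $U=\{f>\tau\}$ and $f^\tau=f1_U$. On $U$, (4.1) gives $g>\tau/2$. As $\tau\to0$,

$$\|K*f^\tau-g\|_\infty\le\|K\|_\infty\,\tau\,\mathrm{meas}\{0<f\le\tau\}=o(\tau).$$

Thus $\sup_U|K*f^\tau/g-1|\to0$ and $\Phi(f^\tau)\to\Phi(f)$. So $f^\tau$ is deceptive for small $\tau$.

### Proof of Lemma 2.3

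Omit the factor $15/16$. For $k=2,3,4$ and $t\ge0$, let

$$r_k(t)=-\int_t^\infty K(u)(u-t)^k\,du,\qquad m(u)=[(u-t)^+]^k/u^2 .$$

The function $m$ is nondecreasing. Since $\int_0^\infty u^2K(u)\,du=0$,

$$r_k(t)=-\int_0^\infty u^2K(u)\,[m(u)-m(u_0)]\,du\ge0 .$$

The same formula shows that $r_3(0)>0$, and that $r_2(t)>0$ for $0<t\le u_0$.

Convolution with $K_h$ adds $\mu_4h^4$ to the polynomial $(1-x^2)^2$. Subtracting the contribution of the part beyond 1 gives, for $h<1$ and $x=1-ht\in[0,1]$,

$$f_h(x)=f(x)+\mu_4h^4+4h^2r_2(t)+4h^3r_3(t)+h^4r_4(t).$$

Choose $t_0\in(0,u_0/2)$ with $r_3>0$ on $[0,t_0]$. For small $h$ there are three regions.

- If $t\le t_0$, then $f_h\ge f+ch^3$.
- If $t_0\le t\le2t_0$, then $f_h\ge(1+c)f$. The integral of $f$ over this region is at least $ch^3$.
- If $t\ge2t_0$, then $f\ge ch^2$ and $f_h\ge f-Ch^4$, so $f\log(f_h/f)\ge-Ch^4$.

By symmetry, $f_h$ is bounded away from zero on $(-1,1)$, and $\int f\log(f_h/f)\ge ch^3-Ch^4>0$.

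## 5. PROOF OF THEOREM 3

The lower bounds on $\Gamma(K)$ come from opening a gap at a zero of a function that $K$ reproduces, or nearly reproduces. The upper bound comes from a Liouville theorem for the equation $u=(K*u)^+$. Its tools, an exponentially weighted energy estimate and a compactness argument, are borrowed from the theory of elliptic equations.

**Lemma 3.1.** There are absolute constants $c,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, and a kernel with any compact support has $|\mu_2|\le\delta$ and $\|K\|_2\le\delta$, then $\Gamma(K)\ge c/\{\delta^2\log(1/\delta)\}$.

**Lemma 3.2.** If $\varphi_K(\xi)=1$ for some $\xi>0$, then $\Gamma(K)=\infty$.

**Lemma 3.3.** Assume (c). There is a $\kappa>0$ such that every continuous solution of $u=(K*u)^+$ with $u(x)=O(e^{\kappa|x|})$ is constant.

**Lemma 3.4.** Assume (c). There is a $c_1>0$ such that, for every density $f$ and every $y$ with $K*f(y)\le0$,

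$$\int e^{-\kappa|x-y|}\Big(\sqrt{f(x)}-\sqrt{(K*f)^+(x)}\Big)^2dx\ge c_1\int_{y-1}^{y+1}f .$$

Since $(K*f)^-(y)\le\|K\|_\infty\int_{y-1}^{y+1}f$, integrating Lemma 3.4 over $\{y:K*f(y)<0\}$ shows that (c) implies (b). By (2.1), (b) implies (a).

Assume (a). The number $q=|\mu_2|\,\|K\|_2^4$ is scale invariant. If $q\le\delta^5$ and $\delta\le\delta_0$, rescale $K$ so that $\|K\|_2=\delta$. Lemma 3.1 then gives $\Gamma(K)\ge c\delta^{-5/3}$. It follows that $q\ge c(1+\Gamma(K))^{-3}$, and in particular $\mu_2\ne0$.

By Lemma 3.2, $\varphi_K\ne1$ on $(0,\infty)$. Since $\varphi_K$ is continuous and tends to zero at infinity, $\varphi_K<1$ there. This excludes $\mu_2<0$, and proves both (c) and the final assertion.

The first two lemmas use the cutoff $\chi_s(u)=\min\{u^+,2(u-s)^+\}$, which is 0 for $u\le s$ and $u$ for $u\ge2s$. For real $u,v$ with $|v-u|\le s/2$,

$$(5.1)\qquad v^-\ge(-u-s)^+,\qquad\Delta(\chi_s(u),v^+)\le\frac{8s^2}{s+|u|} .$$

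Only the second bound needs comment. Its left side vanishes if $u\le-s$. If $|u|\le2s$, then $\chi_s(u)\le2v^+$, so the left side is at most $v^+\le5s/2$. If $u>2s$, it is at most $s^2/(3u)$ by (2.1).

### Proof of Lemma 3.1

Let $u(x)=x^2-1$, $s=6\delta$ and $F=\chi_s(u)$. For small $\delta$, the function $F-u$ is bounded by 1 and vanishes outside $[-2,2]$. Hence

$$|K*F-u|\le|\mu_2|+\|K\|_2\|F-u\|_2\le s/2 .$$

By (5.1), for small $\delta$ and an absolute constant $C$,

$$(5.2)\qquad \int_{-1}^1(K*F)^-\ge1,\qquad\int\Delta(F,(K*F)^+)\le C\delta^2\log(1/\delta).$$

Let $W$ be smooth and positive, equal to 1 on $[-1,1]$ and to $e^{-|x|}$ for $|x|\ge2$. Then $f(x)=F(x)W(x/L)$ is a multiple of a member of $\mathcal F$. For large $L$, $f=F$ and $K*f=K*F$ on $|x|\le L/2$.

On $|x|\ge L/4$ one has $|f'|\le Cf/L$ and $|f''|\le Cf/L^2$. Since $K$ is even, $|K*f-f|\le C_KL^{-2}f$ on $|x|\ge L/2$. By (2.1), this region contributes $O(L^{-4}\int f)=O(1/L)$ to $D(f)$. The lemma follows from (5.2) on letting $L\to\infty$.

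### Proof of Lemma 3.2

For small $t>0$ let $u(x)=1-\cos\xi x-t$, so that $K*u=u$. Let $F=\chi_s(u)$ with $2s\le t$. Then $F-u$ is bounded by $t$ and vanishes outside $\{1-\cos\xi x\le2t\}$. Hence $|K*F-u|\le C_0t^{3/2}$, with $C_0$ independent of $s$ and $t$.

Take $s=4C_0t^{3/2}$ and $f(x)=F(x)e^{-|x|/L}$. For large $L$, the function $e^{|x|/L}K*f(x)$ is everywhere within $s/2$ of $u(x)$, so (5.1) applies to it. Over one period of $u$,

$$\int(-u-s)^+\ge ct^{3/2},\qquad\int\frac{s^2}{s+|u|}\le Cs\sqrt t+\frac{Cs^2}{\sqrt t}\le Ct^2,$$

where the second integral has been split at $1-\cos\xi x=2t$. For large $L$ the weight $e^{-|x|/L}$ varies by at most a factor of 2 over a period. Summing over periods, and using the homogeneity of $\Delta$, gives $N(f)/D(f)\ge ct^{-1/2}$. Now let $t\to0$.

### Proof of Lemma 3.3

Let $R(x)=\int_{|x|}^\infty(s-|x|)K(s)\,ds$. Then $R$ vanishes outside $[-1,1]$, and $R''$ is $K$ minus the unit mass at 0. For $Q=K-R$,

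$$1-\varphi_Q(t)=(1-\varphi_K(t))(1+t^{-2}).$$

This function is continuous, equals $\mu_2/2$ at 0, and tends to 1 at infinity. By (c) it is bounded below by some $2c_0>0$. Choose $\kappa>0$ with $\|Q\|_1(e^{2\kappa}-1)\le c_0$, and put $\eta_y(x)=e^{-2\kappa|x-y|}$.

Let $v$ be continuous and $O(e^{\kappa|x|})$. Plancherel's theorem gives

$$\langle\eta_yv,\ \eta_yv-Q*(\eta_yv)\rangle\ge2c_0\|\eta_yv\|_2^2 .$$

Since $|\eta_y(x)/\eta_y(z)-1|\le e^{2\kappa}-1$ for $|x-z|\le1$, the functions $\eta_y\,(Q*v)$ and $Q*(\eta_yv)$ differ by at most $c_0\|\eta_yv\|_2$ in $L^2$. Therefore

$$(5.3)\qquad\int\eta_y^2\,v\,(v-Q*v)\ge c_0\|\eta_yv\|_2^2 .$$

Now let $u$ be a solution, and put $w=R*u$. Then

$$w''=-(K*u)^-\le0,\qquad u-Q*u=(K*u)^-+w,\qquad u\cdot(K*u)^-=0 .$$

As $u\ge0$, (5.3) and the Cauchy–Schwarz inequality give $c_0\|\eta_yu\|_2\le\|\eta_yw^+\|_2$. Hence

$$|w(y)|\le C\|\eta_yu\|_2\le C\|\eta_yw^+\|_2 .$$

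Suppose that the concave function $w$ is not constant. Then it tends to $-\infty$ in one direction. As $y$ moves in that direction, $\|\eta_yw^+\|_2\to0$, because $w^+$ is $O(e^{\kappa|x|})$ and vanishes on the corresponding half-line. This contradicts the last display.

So $w$ is constant. It follows that $(K*u)^-=0$ and that $u-Q*u$ is constant. Applying (5.3) to $v=u(\cdot+t)-u$, for each $t$, shows that $u$ is constant.

### Proof of Lemma 3.4

By translation take $y=0$. If the lemma is false, there are densities $f_k$ with $K*f_k(0)\le0$ for which the left side is less than $m_k(0)/k$, where $m_k(z)=\int_{z-1}^{z+1}f_k$.

Let $z_k$ maximize $e^{-\kappa|z|}m_k(z)$, and put $u_k(x)=f_k(x+z_k)/m_k(z_k)$. Then $\int_{-1}^1u_k=1$, and

$$(5.4)\qquad\int_{z-1}^{z+1}u_k\le e^{\kappa(|z+z_k|-|z_k|)}\le e^{\kappa|z|},$$

$$(5.5)\qquad\int e^{-\kappa|x|}\Big(\sqrt{u_k}-\sqrt{(K*u_k)^+}\Big)^2dx\le\frac{e^{\kappa|z_k|}m_k(0)}{k\,m_k(z_k)}\le\frac1k .$$

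By (5.4) and (K.2), the functions $K*u_k$ are locally bounded and equicontinuous. Along a subsequence they converge locally uniformly to some $v$ with $|v(x)|\le Ce^{\kappa|x|}$. By (5.5), $u_k\to v^+$ locally in $L^1$, and hence $v=K*v^+$. Lemma 3.3 shows that $v^+$ is constant, so $v\equiv\frac12$.

Pass to a further subsequence along which $z_k$ has a limit in $[-\infty,\infty]$. If the limit is finite, then $K*u_k(-z_k)\le0$ contradicts $v\equiv\frac12$. If it is $\pm\infty$, then (5.4) gives $1\le e^{\pm\kappa z}$ for all real $z$, which is also impossible.

## 6. PROOF OF THEOREM 4

The theorem is a consequence of three lemmas.

**Lemma 4.1.** The admissible $\epsilon$ form an interval $[0,\epsilon^*]$ with $0.51<\epsilon^*<0.52$. If $\epsilon<\epsilon^*$, then for some $\omega>1$ the solution of (2.4) with $y_{-1}=y_0=\omega$ is never negative.

**Lemma 4.2.** Let $\omega\ge1$, and suppose that the solution of (2.4) with $y_{-1}=y_0=\omega$ is never negative. Then $\omega N(f)\le D(f)$ for every density $f$ and every kernel $K=J^{(\epsilon)}$ with $J\ge0$.

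**Lemma 4.3.** If $\epsilon$ is not admissible, then for some nonnegative kernel $J$ there is a function that is deceptive for $J^{(\epsilon)}$.

For $\epsilon<\epsilon^*$, Lemmas 4.1 and 4.2 give $\Gamma(J^{(\epsilon)})\le1/\omega<1$ for all $J$. For $\epsilon>\epsilon^*$, Lemmas 4.3 and 2.1 give a $J$ and an $f\in\mathcal F$ with $N(f)>D(f)$.

### Proof of Lemma 4.1

Since $1-e^{-q}\le q$,

$$(6.1)\qquad y_{k+1}-\epsilon y_k\le y_k-\epsilon y_{k-1}.$$

It follows that a solution with $y_{-1}=y_0>0$ is nonincreasing. It also follows that such a solution takes a negative value if and only if $y_k<\epsilon y_{k-1}$ for some $k\ge1$.

The admissible set is closed and contains 0. Let $\epsilon$ be admissible, with solution $(y_k)$, and let $0\le\epsilon'<\epsilon$. Let $\mathcal C$ be the convex hull of $(0,0)$ and the points $(y_{k-1},y_k)$, $k\ge0$. This set lies in $\{(x,y):0\le y\le x\le1\}$ and contains the diagonal from $(0,0)$ to $(1,1)$.

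The function $T_\epsilon(x,y)=1-\exp\{-(1+\epsilon)y+\epsilon x\}$ is concave, and $(x,y)\mapsto(y,T_\epsilon(x,y))$ maps the set of generating points into itself. So for each $(x,y)\in\mathcal C$ there is a point $(y,z)\in\mathcal C$ with

$$z\le T_\epsilon(x,y)\le T_{\epsilon'}(x,y)\le y .$$

Hence $(y,T_{\epsilon'}(x,y))\in\mathcal C$. Thus $\mathcal C$ is invariant under the recursion for $\epsilon'$, and $\epsilon'$ is admissible.

The solution $(y_k')$ for $\epsilon'$ has $y_1'=y_1=1-e^{-1}$ and $y_2<y_2'<y_1$. So $(y_1',y_2')$ is interior to $\mathcal C$. It stays in $\mathcal C$ when the starting value is slightly increased, which proves the last assertion.

The bounds on $\epsilon^*$ come from five steps of (2.4), given here to four decimals.

| $\epsilon$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5$ |
|---|---|---|---|---|---|
| 0.51 | 0.6321 | 0.3589 | 0.1971 | 0.1082 | 0.0610 |
| 0.52 | 0.6321 | 0.3565 | 0.1920 | 0.1010 | 0.0522 |

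For $\epsilon=0.52$ one has $y_5<\epsilon y_4$, so this value is not admissible.

For $\epsilon$ equal to or slightly above $0.51$, the conditions $0<y_k\le0.07$ and $y_k\ge0.56\,y_{k-1}$ hold at $k=5$. They imply that $q=(1+\epsilon)y_k-\epsilon y_{k-1}$ lies between $0.59\,y_k$ and $y_k$. Then $y_{k+1}\ge q(1-q/2)\ge0.56\,y_k$. So the conditions persist, and these $\epsilon$ are admissible.

### Proof of Lemma 4.2

The idea is to build from (2.4) a divergence adapted to the problem, and then to use the data processing inequality (Csiszár, 1967). For $k\ge0$ put

$$p_k=\epsilon y_k,\qquad q_k=(1+\epsilon)y_k-\epsilon y_{k-1}.$$

Then $y_{k+1}=1-e^{-q_k}$, so $q_k\ge0$. Also $0\le p_k\le p_0=\epsilon\omega$ and $q_0=\omega$. For $s,t\ge0$ define

$$\Psi(s,t)=\sup_{k\ge0}\,(p_kt-q_ks)^+\le\epsilon\omega t .$$

Write $F_0=f$, $F_1=J*F_0$ and $F_2=J*F_1$, so that $g=K*f=(1+\epsilon)F_1-\epsilon F_2$. It will be shown that, pointwise,

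$$(6.2)\qquad\Psi(F_0,F_1)-\Psi(F_1,F_2)\le\Delta(F_0,g^+)-\omega g^- .$$

Suppose first that $g\ge0$. The minimum of $\Delta(s,g)+qs$ over $s\ge0$ is $(1-e^{-q})g$. Therefore

$$p_kF_1-q_kF_0\le\Delta(F_0,g)+p_kF_1-y_{k+1}g=\Delta(F_0,g)+p_{k+1}F_2-q_{k+1}F_1 .$$

Taking positive parts and the supremum over $k$ gives (6.2).

Suppose next that $g<0$. One may assume $F_0=0$, since otherwise the right side of (6.2) is infinite. Then $\Psi(F_0,F_1)=\epsilon\omega F_1$, while

$$\Psi(F_1,F_2)\ge p_0F_2-q_0F_1=\omega g^-+\epsilon\omega F_1 .$$

This proves (6.2).

Since $J\ge0$ and $\Psi$ is a supremum of linear functions, $\Psi(F_1,F_2)\le J*\Psi(F_0,F_1)$. So the left side of (6.2) has a nonnegative integral, and $\omega N(f)\le D(f)$.

### Proof of Lemma 4.3

An example is first found with a unit shift in place of $J$. The shift is then imitated by a symmetric random walk in high dimension, which is finally transferred to the line.

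*Step 1.* Let $(y_k)$ solve (2.4) with $y_{-1}=y_0=1$, and choose $m\ge2$ with $y_{m-1}<\epsilon y_{m-2}$. Put $z_k=1-y_k$. Then $z_{-1}=z_0=0$, and

$$\log z_k=(1+\epsilon)z_{k-1}-\epsilon z_{k-2}-1,\qquad k\ge1 .$$

For $\tau\in(0,1)$ define, working downward from $k=m$,

$$A_k=\tau^{k-m}\quad(k\ge m),\qquad B_k=(1+\epsilon)A_{k+1}-\epsilon A_{k+2},\qquad A_k=z_kB_k^+\quad(1\le k<m),$$

and put $A_k=0$ for $k\le0$. Terms with $A_k=0$ are omitted from logarithmic sums. Using $A_k\ge z_kB_k$ and telescoping,

$$\begin{aligned}\sum_{k=1}^{m-1}A_k\log\frac{B_k}{A_k}&=\sum_{k=1}^{m-1}A_k\{1-(1+\epsilon)z_{k-1}+\epsilon z_{k-2}\}\\&\ge\sum_{k=1}^{m-1}\{z_kB_k-(1+\epsilon)z_{k-1}A_k+\epsilon z_{k-2}A_k\}\\&=(1+\epsilon-\epsilon\tau)z_{m-1}-\epsilon z_{m-2}\\&\ge z_{m-1}-\epsilon z_{m-2}>1-\epsilon .\end{aligned}$$

The sum over $k\ge m$ equals $(1-\tau)^{-1}\log\{(1+\epsilon)\tau-\epsilon\tau^2\}$, which tends to $-(1-\epsilon)$ as $\tau\to1$. Fix $\tau$ so that

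$$(6.3)\qquad\sum_{k\ge1}A_k\log(B_k/A_k)>0 .$$

The set $\{k:A_k>0\}$ has the form $\{k\ge k_0\}$. For $k$ in this set, $B_k\ge cA_k$, and $A_i\le CA_k$ whenever $|i-k|\le2$.

*Step 2.* For a large integer $M$ put $r=M^2$, and let $\pi$ be the step distribution of simple random walk on $\mathbb Z^r$. Let $V_j$ be the set of points with $j$ coordinates equal to $\pm1$ and the rest zero. Let $\nu$ spread mass $A_{M-j}$ uniformly over $V_j$, for $0\le j<M$, and put

$$\nu'=(1+\epsilon)\,\pi*\nu-\epsilon\,\pi*\pi*\nu .$$

By symmetry, $\nu'$ is constant on each $V_j$.

Each step changes the $\ell^1$ norm by one. For $j\le M$, a step from $V_j$ enters $V_{j+1}$ with probability $1-j/r\ge1-1/M$. So, for $1\le j\le M-k_0$ and $k=M-j$,

$$\nu'(V_j)\ge(1+\epsilon)\Big(1-\frac1M\Big)A_{k+1}-\epsilon A_{k+2}-\frac2M(A_k+A_{k-2})\ge\Big(1-\frac CM\Big)B_k .$$

At the origin, for large $M$,

$$\nu'(V_0)=\frac1{2r}\Big\{(1+\epsilon)A_{M-1}-\epsilon A_M-\frac{\epsilon A_{M-2}}r\Big\}\ge\frac{A_M}{4r}.$$

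Thus $\nu'>0$ on the support of $\nu$, and

$$\sum_x\nu(x)\log\frac{\nu'(x)}{\nu(x)}\ge\sum_{k<M}A_k\log\frac{B_k}{A_k}-\frac CM-A_M\log(4r).$$

By (6.3), $M$ can be fixed so that this is positive.

The homomorphism $x\mapsto\sum_i7^ix_i$ is one-to-one on $\{-3,\ldots,3\}^r$, which carries $\nu$ and $\nu'$. So $\pi$, $\nu$ and $\nu'$ may be regarded as finitely supported measures on $\mathbb Z$, with $\pi$ symmetric.

*Step 3.* Let $p$ be the triangular density on $[-\delta,\delta]$, with $\delta<\frac18$, and let $I$ be the indicator of $(0,\frac12)$. Put $J=\pi*p$ and $f=\nu*I$. Then $J$ is a nonnegative kernel.

Since $p$ is even and unimodal, it gives every interval centered at 0 at least as much mass as $p*p$ does. Hence $p*I\ge p*p*I$ on $(0,\frac12)$. It follows that

$$J^{(\epsilon)}*f(k+x)\ge\nu'(k)\,(p*I)(x),\qquad k\in\mathbb Z,\quad0<x<\tfrac12 .$$

On $(0,\frac12)$ the function $p*I$ is at least $\frac12$, and it equals 1 except within $\delta$ of the endpoints. So $J^{(\epsilon)}*f$ is bounded away from zero on $\{f>0\}$, and

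$$\Phi(f)\ge\frac12\sum_k\nu(k)\log\frac{\nu'(k)}{\nu(k)}-2\delta\log2\sum_k\nu(k).$$

For small $\delta$ this is positive, and $f$ is deceptive. This completes the proof of Theorem 4.
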